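# The Memory Cost of Test-time Reasoning in Zero-sum Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular subgame solving stores numbers for each of the $N$ information sets of a public state. Test-time reinforcement learning replaces these tables with neural networks, aiming to remove the dependence on $N$. We characterize when this is possible in the worst case, for two-player zero-sum games whose rules and length have size at most $n$. Memory $N\cdot\mathrm{poly}(n)$ suffices for near-optimal play, and we prove a converse with a matching exponent. For every $\delta>0$, any computation with $2^\ell$ steps and $S$ memory cells is decided by a card game of size $\mathrm{poly}(\ell)$ with $N\le S^{1+\delta}\mathrm{poly}(\ell)$.

Consequently, the best exponent of $N$ in an agent's memory equals the best exponent to which the memory of general exponential-time computation can be compressed. This allows arbitrary pretraining, unlimited test time, and exponentially many random bits. For algorithms that both train and play in exponential time from a polynomial-length seed, the exponent is either 0 or 1. Unless every problem in $\mathsf E$ can be solved in space $2^{\varepsilon k}$ on inputs of length $k$, for every $\varepsilon>0$, no such algorithm beats tabular memory by a polynomial factor while playing all games even approximately.

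## 1 Introduction

Test-time reasoning lets an agent play a game whose strategy is too large to store. With perfect information, depth-first search needs memory only for the current line of play. With imperfect information, safe subgame solving also keeps a probability or a value for every information set in the current public state [2, 3, 4]. These tables fit in memory in poker. They do not in Fog of War chess, where common-knowledge sets can contain $10^{18}$ states [6].

Several methods avoid the tables. Knowledge-limited subgame solving discards most of the public state [5, 6], and the update-equivalence framework performs one sampled update [7]. Kubicek, Lisý and Sandholm [1] represent the policy, the beliefs and the gadget game by neural networks and keep training them during play. Their memory depends on the networks and not on the size of the subgame. This raises a basic question. Given enough test time, can such an agent play every game well, or does some of the tables' content have to be stored?

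In this work, we show that this question is equivalent to a question about general computation. Let $n$ bound the description and length of a game, and let $N$ bound the number of information sets of a player in a public state.

1. **A public state can act as a memory, at almost no loss** (Theorem 2). A computation with $2^\ell$ steps and $S$ cells reduces to a game with $n=\mathrm{poly}(\ell)$ and $N\le S^{1+\delta}\mathrm{poly}(\ell)$. The degree of the polynomials depends on $\delta$.
2. **The memory exponents coincide** (Theorem 3). Let $\sigma\le1$ be the infimum of the exponents $\theta$ such that all these computations can be simulated in space $S^\theta\mathrm{poly}(\ell)$. For $\theta>\sigma$, memory $N^\theta\mathrm{poly}(n)$ suffices in every game. For $\theta<\sigma$, some games can be won with probability 0.99, yet every agent with that memory and at most exponentially many random bits can be held to 0.01, however it was trained.
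3. **Any polynomial saving amplifies itself** (Theorem 5). Consider algorithms that train and play in exponential time from a polynomial-length seed. If memory $N^{0.99}\mathrm{poly}(n)$ suffices for nontrivial play, then $N^\varepsilon\mathrm{poly}(n)$ suffices for near-optimal play, for every $\varepsilon>0$. Under a standard assumption separating exponential time from subexponential space, the tabular exponent 1 is therefore optimal for these algorithms.

The closest earlier results concern the two extremes. Succinct perfect-information games of polynomial length capture $\mathsf{PSPACE}$ [8]. With unrestricted private information they capture $\mathsf{EXP}$, by the theorem of Feige and Kilian [11] and the upper bound in [9, 10]. Li, Zanuttini and Ventos [12] show that restricting to public actions preserves the complexity of computing optimal strategies. These results do not determine how memory depends on $N$.

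Our reduction uses several known ideas. Bisecting an encoded computation comes from refereed games [11, 13], and low-degree encodings of length $S^{1+\delta}$ from [14]. Reading an encoding through its value at a secret point follows the sum-check protocol and streaming proofs [15, 16]. The new ingredient is a way to run the entire bisection while hiding little more than *one* point, which is replaced one block at a time. Hiding two independent points would already give $N\ge S^2$ and lose results 2 and 3.

## 2 Background

We use two-player zero-sum games with perfect recall and with public and private observations, as in [1]. A game has *size* $n$ if it lasts a fixed number of steps, at most $n$, and its rules are Boolean circuits described by at most $n$ bits.

Player 1, Player 2 and chance take turns appending a bit to the history $h$. Larger actions take several steps, and an inactive player has a single legal bit. The circuits compute the observations, the chance probabilities, the legal actions at each information set, and the final reward $u_1(z)\in[0,1]$. Probabilities and rewards are written in binary, and $u_2=1-u_1$. We count only legal histories with positive chance reach $P_c(h)$.

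The public state $s_0(h)$ is the sequence of public observations. The information set (infoset) $s_i(h)$ also records the private observations and actions of player $i$. Both are defined at every step. We write $\mathcal S_i(s_0)$ for the infosets of player $i$ within $s_0$. The *width* of the game is
$$N=\max_{s_0,\,i}|\mathcal S_i(s_0)|\le 2^n .$$

The *guarantee* of a strategy is its expected reward against a best response. Its *exploitability* is the best possible guarantee minus its own. The *value* of the game is the best guarantee of Player 1.

In a *one-sided card game*, chance only deals independent uniform cards to Player 1, who sees them. All actions are public, and legal actions depend only on the public state. The only other observations are cards turned face up at publicly determined times. Every infoset of Player 1 is then a single history, so the width is also the largest number of histories in a public state.

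### 2.1 Subgame solving with bounded memory

An *agent with memory $M$* is a program of at most $M$ bits, run on a fixed universal probabilistic machine with $M$ bits of working memory. At each decision it reads its infoset and outputs a legal action. Its memory persists between decisions. Its running time is finite but unrestricted, and the program may depend on the game in any way. The program can therefore contain weights produced by unlimited training.

A *solver* is a single algorithm that receives the rules and then plays either seat. It runs in total time $2^{\mathrm{poly}(n)}$ and uses $\mathrm{poly}(n)$ random bits. Its memory includes whatever it uses for training. The method of [1], run within this time from a pseudorandom seed, is a solver. Its memory consists of the networks, the optimizer state and the current batch.

Applying the decomposition of Burch, Johanson and Bowling [2] recursively gives the tabular benchmark. We do not claim it as new, but we prove the form that we need.

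**Proposition 1.** *There is a solver with memory $N\cdot\mathrm{poly}(n)$ whose exploitability is at most $2^{-n}$ in every game of size $n$ and width $N$.*

### 2.2 Space-bounded computation

Fix a universal one-tape Turing machine $U$ with three tape symbols. It simulates each fixed machine with polynomial overhead in time and constant-factor overhead in space.

An instance of the problem RUN is a triple $(x,\ell,S)$, where $\ell\ge2$ is given in unary and $|x|\le\ell\le S\le2^\ell$. It asks whether $U$ accepts $x$ within $2^\ell$ steps without leaving the first $S$ cells. Define the *compression exponent*
$$\sigma=\inf\{\theta\ge0:\ \text{RUN is decidable in deterministic space } S^\theta\,\mathrm{poly}(\ell)\}.$$

Direct simulation gives $\sigma\le1$, and we know of no better bound. Time $t$ can be simulated in space $O(\sqrt{t\log t})$ [17], and in space $\tilde O(t^{2/5})$ for one-tape machines [18]. These simulations save space only when $t$ is below a fixed power of $S$.

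Let $\mathsf E=\mathsf{TIME}(2^{O(k)})$, where $k$ is the input length. Some consequences will use the following hypothesis, of a kind that is standard in derandomization (see, for example, [19]).

**Hypothesis H.** *There is an $\varepsilon>0$ such that $\mathsf E\not\subseteq\mathsf{SPACE}(2^{\varepsilon k})$.*

Every language in $\mathsf E$ reduces to RUN with $\ell=O(k)$ and $S=2^{O(k)}$. Hence H implies $\sigma>0$.

## 3 Memory of test-time reasoning

A small example shows how a public state can store data. Player 1 is dealt a uniform index $q\in\{1,\dots,S\}$ and a uniform bit $r$. He announces $T(q)\oplus r$, where the table $T\in\{0,1\}^S$ is part of his strategy. The announcement is a fair coin flip, and the resulting public state contains $2S$ histories. Yet the belief over those histories determines all $S$ bits of $T$.

This alone gives no lower bound, because an agent might recompute entries of $T$ on demand. We need rules that make successive tables follow a long computation. The rules see only one history and never the belief, so Player 2 must enforce this through her own play. The following theorem shows that she can.

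**Theorem 2.** *For every $\delta>0$, a polynomial-time algorithm maps each instance $(x,\ell,S)$ of RUN to a one-sided card game with rewards in $\{0,1\}$, size $\ell\le n\le\mathrm{poly}(\ell)$, and width*
$$N\le S^{1+\delta}\,\mathrm{poly}(\ell).$$
*Its value is at least $1-100^{-\ell}$ on yes-instances and at most $100^{-\ell}$ on no-instances.*

Section 4 describes the game. All proofs are in Appendix A.

### 3.1 Agents with arbitrary training

**Theorem 3.** *The memory exponent of test-time reasoning is exactly $\sigma$, in the following sense.*

1. *For every $\theta>\sigma$, each player in every game has an agent with memory $N^\theta\mathrm{poly}(n)$ and exploitability at most $2^{-n}$. It tosses $\mathrm{poly}(n)$ coins.*
2. *Let $0\le\theta<\sigma$, let $C$ be a positive integer, and let $i\in\{1,2\}$. There are infinitely many one-sided card games with the following property. Player $i$ can guarantee $0.99$, but every agent for player $i$ with memory $N^\theta n^C$ and at most $2^{n^C}$ coin tosses is held to at most $0.01$ by some deterministic agent with memory $N^\theta\mathrm{poly}(n)$.*

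The theorem is unconditional. Under H, it shows that memory $N^{\Omega(1)}$ is necessary. It also shows that tables have the optimal exponent among these agents if and only if $\sigma=1$.

Better belief models or critics do not avoid part 2. The beliefs and counterfactual values of a policy network can be evaluated to exponential precision by enumerating histories, with $\mathrm{poly}(n)$ additional memory. The agents in the theorem may do this, and may even search through all settings of their weights.

Safe subgame solving promises a strategy no worse than the blueprint. Below the memory threshold, one cannot promise a noticeably better one.

**Corollary 4.** *Let $0\le\theta<\sigma$ and let $C$ be a positive integer. There are infinitely many one-sided card games in which the blueprint that always plays the first legal action has exploitability at least $0.49$ for Player 1, and no agent with memory $N^\theta n^C$ and at most $2^{n^C}$ coin tosses improves its guarantee by more than $2^{-n}$.*

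### 3.2 Algorithms that train and play

For solvers, the weak hypothesis H already gives the sharp exponent.

**Theorem 5.** *Suppose that, for some $\theta<1$, a solver with memory $N^\theta\mathrm{poly}(n)$ guarantees at least $0.01$ as Player 1 in all but finitely many one-sided card games of value at least $0.99$. Then, for every $\varepsilon>0$:*

1. *some solver with memory $N^\varepsilon\mathrm{poly}(n)$ has exploitability at most $2^{-n}$ in every game;*
2. *$\mathsf E\subseteq\mathsf{SPACE}(2^{\varepsilon k})$.*

*In particular, the optimal memory exponent of solvers is 0 or 1, and under H it is 1.*

The reason is that a solver is itself a computation. Theorem 2 turns that computation into a narrower game, to which the solver can be applied again. Each repetition multiplies the exponent by $(1+\delta)\theta$. This is less than 1 only because $\delta$ can be arbitrarily small.

## 4 Generating hard games

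Player 1 claims that $U$ accepts. The players bisect the computation until they disagree about a single step. Each tape is represented by the value of its encoding at a secret point.

### 4.1 Encoding the tape

Fix an integer $e\ge13/\delta$, and let $d$ be the least power of two with $d\ge48e\ell^3$. Let $\mathbb F$ be the field with $d^{e+1}$ elements, and fix $B\subset\mathbb F$ with $|B|=d^e$. Let $m$ be the least positive integer with $|B|^{em}\ge S$. Then $m\le\ell$ and $|B|^{e(m-1)}\le S$.

Identify the tape symbols with elements of $\mathbb F$, with blank equal to 0. Identify cell $j$ with its digits $(j_1,\dots,j_m)\in(B^e)^m$. Let $f_t:(\mathbb F^e)^m\to\mathbb F$ be the unique polynomial of degree below $|B|$ in each variable that agrees on $(B^e)^m$ with the tape at time $t$, padded with blanks. Let $\chi_j$ be the corresponding polynomial for the indicator of cell $j$.

A *header* consists of a control state and a head position. We make halting states absorbing and treat an attempt to leave the $S$ cells as rejection. A header and a scanned symbol $y$ determine the next header and the written symbol $y'$. If the head is at $j$, then
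$$f_{t+1}=f_t+(y'-y)\chi_j. \tag{1}$$

A *slice* is a polynomial on $\mathbb F^e$ of degree below $|B|$ in each variable. It has $d^{e^2}=\mathrm{poly}(\ell)$ coefficients. Fixing all but one of the $m$ arguments of $f_t$ gives a slice. By the Schwartz–Zippel lemma, distinct slices agree on at most a fraction
$$\gamma=\frac{e|B|}{|\mathbb F|}=\frac ed\le\frac1{48\ell^3} \tag{2}$$
of $\mathbb F^e$.

### 4.2 Rules of a hand

There are two kinds of cards. *Point cards* are uniform in $\mathbb F^e$, and *pads* are uniform in $\mathbb F$. A *point* is a tuple of $m$ point cards.

To *seal* a value $\alpha\in\mathbb F$ at a point, Player 1 draws a new pad $r$ and announces $\alpha+r$. Any announcement is legal and defines $\alpha$. The pad is turned face up as soon as all $m$ cards of that point are face up, and not before. All cards are turned face up when the hand ends.

**Deal.** Set $a=0$ and $b=2^\ell$. Player 1 draws a point $q=(q_1,\dots,q_m)$ and seals values $\alpha_a,\alpha_b$ at $q$. The header $\kappa_a$ is the initial header of $U$. The header $\kappa_b$ has the accepting state and a head position announced by Player 1.

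**Rounds.** Repeat the following $\ell$ times.

1. Set $c=(a+b)/2$. Player 1 announces a header $\kappa_c$ and seals a value $\alpha_c$ at $q$.
2. For $i=1,\dots,m$, perform an *exchange*. Player 1 draws a point card $q_i'$. Let $q'$ be $q$ with $q_i$ replaced by $q_i'$. He seals values $\alpha'_a,\alpha'_c,\alpha'_b$ at $q'$. Player 2 then passes or challenges.
   - *Pass.* The card $q_i$ is turned face up. Replace $q$ by $q'$ and each $\alpha_t$ by $\alpha_t'$.
   - *Challenge.* All point cards except $q_i$ and $q_i'$ are turned face up. Player 2 announces slices $g_a,g_c,g_b$, and the hand ends. She wins it if, for some $t\in\{a,c,b\}$, exactly one of the equations $g_t(q_i)=\alpha_t$ and $g_t(q_i')=\alpha_t'$ holds.
3. After $m$ passes, the point used in step 1 and the value sealed there are public. Player 2 chooses to replace either $a$ or $b$ by $c$. The new endpoint keeps the header $\kappa_c$ and the current sealed value $\alpha_c$.

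**Final step.** Now $b=a+1$. Let $j$ be the head position in $\kappa_a$. For $i=1,\dots,m$, Player 2 announces a slice $g_i$, after which $q_i$ is turned face up. Put $y=g_1(j_1)$. She wins the hand if both of the following hold.

- **(F1)** The element $y$ is a tape symbol, $g_i(q_i)=g_{i+1}(j_{i+1})$ for all $i<m$, and $g_m(q_m)=\alpha_a$.
- **(F2)** For the next header $\kappa'$ and written symbol $y'$ determined by $(\kappa_a,y)$,
$$(\kappa_b,\alpha_b)\ne\big(\kappa',\ \alpha_a+(y'-y)\chi_j(q)\big).$$

However the hand ends, Player 2 also wins it if the value sealed for time 0 in the deal differs from $f_0$ at the initial point. In all other cases Player 1 wins the hand. Malformed headers are read as a fixed valid header, and malformed positions as cell 0.

The game consists of $160\ell^5$ hands played in sequence. Player 2 wins the game if she wins at least $40\ell^3$ hands.

## 5 Conclusion and discussion

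The worst-case memory cost of playing a game of width $N$ has the same exponent as the cost of simulating an exponential-time computation with $N$ cells. A general method that replaces subgame tables with polynomially smaller networks, and still plays well, would compress the memory of every such computation.

The lower bounds have two limitations. First, they have content only if $\sigma>0$ or a similar separation holds. Theorem 3(1) shows that this is unavoidable for agents. Second, they concern constructed games and include factors polynomial in $n$. They address public states far larger than the description of the rules, and they do not show that Battleship or Stratego requires large memory.

The results therefore do not conflict with the empirical gains in [1]. Under H, they show that a guarantee of near-optimal play with small networks must use further structure of the game. Public actions, independent cards, exact beliefs and an exact critic of the current policy are not enough.

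## A Proofs

### A.1 Proof of Proposition 1

We combine recursive decomposition [2] with play from a random iteration [4]. Put $\lambda=3n+2$ and $K=4^\lambda$.

**Recursion.** A call receives a public state $s_0$ and reach vectors $r_i\in[0,1]^{\mathcal S_i(s_0)}$. It returns vectors $w_i$ on the same index sets. At a terminal public state,
$$w_i(s)=\sum_{z\in s}P_c(z)\,r_{-i}(s_{-i}(z))\,u_i(z),$$
where $-i$ is the other player.

Otherwise, give each non-moving player one dummy action and run $K$ iterations. Iteration $k$ has a distribution $\pi^k(s,\cdot)$ at each infoset. It calls every child public state, assigning reach $r_i(s)\pi^k(s,a)$ to each infoset $s'$ that immediately follows $(s,a)$. Let $Q^k(s,a)$ be the sum of the values returned for these $s'$. The call returns
$$w_i(s)=\frac1K\sum_k\sum_a\pi^k(s,a)Q^k(s,a).$$
By induction, $w_i(s)$ and $Q^k(s,a)$ are nonnegative and at most the number of terminal histories through $s$. Hence they are at most $2^n$.

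At an infoset with two actions, update $p_k=\pi^k(s,1)$ by online gradient ascent [20], starting from $p_1=0$. Let $\Delta_k=Q^k(s,1)-Q^k(s,0)$ and $\eta=2^{-n-\lambda}$. Obtain $p_{k+1}$ by clipping $p_k+\eta\Delta_k$ to $[0,1]$ and rounding down to a multiple of $1/K$. For every $p\in[0,1]$,
$$(p_{k+1}-p)^2\le(p_k+\eta\Delta_k-p)^2+2/K.$$
Expanding and summing gives
$$\max_a\frac1K\sum_kQ^k(s,a)-w_i(s)\le\frac{3}{2\eta K}+\frac{\eta4^n}{2}=2^{n+1-\lambda}=:\rho. \tag{3}$$

**Strategies.** Each call defines a continuation strategy for each player. The player privately draws a uniform $k$, plays $\pi^k$, and continues with the strategy of the child call made in iteration $k$.

Let $V_i(s)$ be the unnormalized counterfactual best-response value at $s$ against the opponent's continuation strategy, entered with reach $r_{-i}$. Let $D(s)$ count the nonterminal infosets of player $i$ at or below $s$. We claim that
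$$V_i(s)\le w_i(s)+\rho D(s),\qquad \sum_i\langle r_i,w_i\rangle=\sum_{h\in s_0}P_c(h)\,r_1(s_1(h))\,r_2(s_2(h)).$$

Both statements hold at terminal states. For the inequality, the opponent's strategy is an average over $k$, so
$$V_i(s)\le\max_a\frac1K\sum_k\ \sum_{s'\text{ following }(s,a)}V_i^k(s'),$$
where $V_i^k$ refers to the child calls in iteration $k$. Apply induction and then (3). For the identity, its left side is the average over $k$ of the sum of the children's left sides. Apply induction and use that action and chance probabilities sum to one.

At the root, with both reaches equal to 1, we have $w_1+w_2=1$ and $D\le2^n$. The two exploitabilities sum to $V_1+V_2-1\le2^{n+1}\rho=2^{-n}$.

**Resources.** All numbers are dyadic with $\mathrm{poly}(n)$ bits, because each level adds $O(n)$ bits of precision. Each of the at most $n+1$ active calls stores $O(N)$ numbers and infoset names. Infosets and child states are listed by enumerating histories. The memory is $N\cdot\mathrm{poly}(n)$ and the time is $2^{O(n^2)}$.

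To play, the solver draws one iteration index and one $2\lambda$-bit number for sampling an action per step. At each decision it recomputes the selected calls along the observed public states. ∎

### A.2 Proof of Theorem 2

**Size.** All cards and announcements have $\mathrm{poly}(\ell)$ bits, and there are $\mathrm{poly}(\ell)$ of them. The field has polynomial size and characteristic two, so it can be constructed by exhaustive search and cards can be dealt with fair bits.

The rules evaluate slices, one transition of $U$, the polynomials $\chi_j$, and $f_0$. Each $\chi_j$ is a product of $em$ univariate Lagrange polynomials, and $f_0$ is a linear combination of at most $\ell$ of the $\chi_j$. The circuits can therefore be constructed in time $\mathrm{poly}(\ell)$. Forced moves pad all plays to the same length.

**Width.** Histories in one public state differ only in their face-down cards. At most $m+1$ point cards are face down at any time.

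Count the deal as round 0. A seal made in round $k$ uses point cards drawn no later than round $k$, and these are all face up by the end of round $k+1$. Face-down pads therefore come from at most two rounds, so there are at most $2(3m+1)$ of them. In total, at most $(e+6)(m+1)$ field elements are hidden. Since $|\mathbb F|=|B|^{1+1/e}$,
$$N\le\big(|B|^{e(m+1)}\big)^{(1+1/e)(1+6/e)}\le\big(S\,|B|^{2e}\big)^{1+13/e}\le S^{1+\delta}\mathrm{poly}(\ell). \tag{4}$$

**Yes-instances.** Let Player 1 announce the true headers and seal $f_t(q)$ whenever he seals a value for time $t$ at a point $q$. Fix a pure strategy of Player 2, and condition on all earlier hands.

*Claim.* Conditional on any reached public state at which Player 2 begins announcing a slice, the face-down point cards are independent and uniform.

To prove this, count the assignments to face-down cards that are consistent with the public state and with Player 1's strategy. The headers and Player 2's actions impose no condition on those cards. A seal with a face-up pad also imposes none, since all its point cards are face up. A seal with a face-down pad imposes one equation, which determines that pad from the point cards. Each pad belongs to exactly one seal. Thus every assignment to the face-down point cards has exactly one consistent extension to the pads. These extensions are equally likely, which proves the claim.

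Consider a challenge at index $i$. The true slices
$$g_t^*=f_t(q_1,\dots,q_{i-1},\,\cdot\,,q_{i+1},\dots,q_m) \tag{5}$$
and Player 2's slices are determined by the public state. If $g_t=g_t^*$, both tested equations hold. She can therefore win only if some $g_t\ne g_t^*$ agrees with $g_t^*$ at $q_i$ or at $q_i'$. By the claim and (2), this has probability at most $6\gamma$.

In the final step, define
$$g_i^*=f_a(q_1,\dots,q_{i-1},\,\cdot\,,j_{i+1},\dots,j_m). \tag{6}$$
These slices satisfy (F1), and $g_1^*(j_1)$ is the true scanned symbol. Suppose Player 2 wins. By (1), condition (F2) fails for the true symbol, so $g_1\ne g_1^*$. Let $i$ be the largest index with $g_i\ne g_i^*$.

- If $i=m$, then $g_i(q_i)=\alpha_a=g_i^*(q_i)$.
- If $i<m$, then $g_i(q_i)=g_{i+1}(j_{i+1})=g_{i+1}^*(j_{i+1})=g_i^*(q_i)$.

For each fixed $i$, both slices are determined while $q_i$ is face down. By the claim and a union bound, she wins with probability at most $m\gamma$.

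The check on $f_0$ never favors her. She therefore wins the hand with probability at most $\max(6,m)\gamma\le1/(8\ell^2)$.

**No-instances.** In each hand, Player 2 privately draws $J$ uniformly from $\{1,\dots,\ell m\}\cup\{\infty\}$ and plays as follows.

- She challenges at the $J$-th exchange, using the slices (5), and passes at earlier exchanges.
- In step 3, she replaces $a$ by $c$ if the header and sealed value from step 1 were both correct. Otherwise she replaces $b$ by $c$.
- In the final step she uses the slices (6).

These choices use only public information and the true computation.

Fix the earlier hands, a pure strategy of Player 1, and all cards to be drawn in this hand. We show that at least one value of $J$ wins. If the initial seal for time 0 is wrong, every $J$ wins, so assume it is correct.

Consider the play with $J=\infty$. Call an exchange *unfaithful* if, for some $t\in\{a,c,b\}$, exactly one of $\alpha_t=f_t(q)$ and $\alpha_t'=f_t(q')$ holds. If there is such an exchange, let $J$ be its number. Play is unchanged up to that exchange, and the challenge wins.

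Otherwise, call time $t$ *correct* if $\kappa_t$ is the true header and $\alpha_t=f_t(q)$ at the current point. No exchange changes the correctness of $a$, $c$ or $b$. After the deal, $a$ is correct. Time $b$ is incorrect because its header is accepting. Player 2's choice in step 3 preserves both properties.

In the final step, her slices satisfy (F1) because $a$ is correct. By (1), the right side of (F2) consists of the true header at time $b$ and $f_b(q)$. Since $b$ is incorrect, (F2) holds, and $J=\infty$ wins.

She therefore wins the hand with probability at least $1/(\ell m+1)\ge1/(2\ell^2)$.

**Repetition.** Both bounds hold conditionally on the earlier hands. Each is at distance at least $1/(8\ell^2)$ from the threshold fraction $1/(4\ell^2)$. By the Azuma–Hoeffding inequality, the favored player loses with probability at most
$$\exp\!\big(-2\cdot160\ell^5/(8\ell^2)^2\big)=\exp(-5\ell)\le100^{-\ell}.\qquad∎$$

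### A.3 Evaluating an agent

Fix $C$ and a memory bound $M$. We turn every program of at most $M$ bits into a strategy by *clocking* it. If it exceeds memory $M$, exceeds $2^{n^C}$ coin tosses, loops without tossing a coin or acting, or outputs an illegal action, it plays the first legal action from then on. Loops are detected by a counter of $O(M)+\mathrm{poly}(n)$ bits. Clocking does not change an agent that respects the bounds.

**Lemma 6.** *The guarantee of a clocked program can be computed within $2^{-n-10}$ in deterministic space $M\cdot\mathrm{poly}(n)$. Some deterministic opposing agent with memory $M\cdot\mathrm{poly}(n)$ holds the program to within $2^{-n-9}$ of its guarantee.*

*Proof.* For a terminal history $z$, let $X(z)$ be the probability that the program chooses its actions in $z$ when given its infosets along $z$. This is the acceptance probability of a machine that tosses at most $2^{n^C}$ coins and whose configurations have $s=O(M)+\mathrm{poly}(n)$ bits.

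We use repeated squaring with truncation, as in [21]. Let $A$ be the substochastic matrix that advances this machine through its next coin toss or to halting. Halting configurations are absorbing, and there is one accepting configuration. Entries of $A$ are computable in space $O(s)$, and $X(z)$ is an entry of $A^{2^k}$ for $k=n^C+1$.

Square $k$ times, recomputing entries recursively and rounding each result down to $P$ binary places. All the matrices are substochastic. In the maximum row-sum norm, one squaring at most doubles the error and adds at most $2^{s-P}$. The final error is at most $2^{k+s-P}$. Taking $P=k+s+2n+10$ gives an estimate $\tilde X(z)$ within $2^{-2n-10}$, in space $O(kP)=M\cdot\mathrm{poly}(n)$.

Suppose the program plays seat $i$. A pure opposing strategy earns
$$\sum_zP_c(z)X(z)Y(z)u_{-i}(z),$$
where $Y(z)$ indicates that the strategy is consistent with $z$. Replacing $X$ by $\tilde X$ changes this sum by at most $2^{-n-10}$ for every such strategy.

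By perfect recall, the modified sum is maximized by backward induction on the opponent's infosets, summing over observations and maximizing over actions. A depth-first implementation uses space $M\cdot\mathrm{poly}(n)$. One minus the maximum is the required estimate. The opposing agent repeats this computation at each decision and plays a maximizing action. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

**Part 1.** Given the rules, the random seed and the current infoset, the next action of the solver in Proposition 1 is computed by a fixed deterministic machine. It uses time $2^{\mathrm{poly}(n)}$ and space $N\cdot\mathrm{poly}(n)$. Whether that action is 1 is therefore an instance of RUN with $\ell=\mathrm{poly}(n)$ and $S=N\cdot\mathrm{poly}(n)$. The width $N$ can be computed in polynomial space by enumerating histories.

The agent draws and stores the seed. At each decision it solves this instance in space $S^\theta\mathrm{poly}(\ell)=N^\theta\mathrm{poly}(n)$, which is possible because $\theta>\sigma$. It plays the same strategy as the solver.

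**Part 2.** We remove the pretraining by enumeration, in the manner of Karp and Lipton [22]. By increasing $\theta$ slightly, assume that it is rational. Choose a rational $\delta>0$ with $(1+\delta)\theta<\sigma$.

Call a game from Theorem 2 *hard* if player $i$ can guarantee 0.99, but no agent with the stated bounds guarantees more than 0.005. Suppose there are only finitely many hard games. Since $n\ge\ell$, they arise from finitely many instances of RUN, which can be answered by table lookup.

On any other instance, construct the game and let $\bar N$ be the explicit width bound (4). Put $M=\lceil\bar N^\theta n^C\rceil$. Enumerate all programs of at most $M$ bits and estimate their clocked guarantees by Lemma 6.

If the instance favors player $i$, the game is not hard, so some estimate exceeds 0.004. Otherwise every strategy of player $i$ guarantees at most $100^{-2}$, and all estimates are below 0.002. This decides RUN in space
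$$M\cdot\mathrm{poly}(n)=S^{(1+\delta)\theta}\mathrm{poly}(\ell),$$
contradicting the definition of $\sigma$.

There are therefore infinitely many hard games. In each, Lemma 6, applied with the agent's own memory bound, gives the opponent that holds it below 0.01. ∎

**Corollary 4.** Add an initial public move of Player 1 to the game of Theorem 2. The first action fixes the reward at $1/2$, and the second enters the game. The blueprint guarantees $1/2$. On yes-instances its exploitability is at least 0.49. On no-instances the value is exactly $1/2$.

Suppose that on all but finitely many yes-instances some agent with the stated bounds guarantees more than $1/2+2^{-n}$. The enumeration above, with threshold $1/2+2^{-n-1}$, then decides RUN in space $S^{(1+\delta)\theta}\mathrm{poly}(\ell)$. This is the same contradiction. ∎

### A.5 Proof of Theorem 5

Call a rational $\tau\in(0,1]$ *feasible* if one deterministic algorithm decides RUN in both time $2^{\mathrm{poly}(\ell)}$ and space $S^\tau\mathrm{poly}(\ell)$.

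**Some $\tau<1$ is feasible.** Choose $\delta>0$ and a rational $\tau$ with $(1+\delta)\theta<\tau<1$. Given an instance, construct the game of Theorem 2. For the assumed solver, each probability $X(z)$ from the proof of Lemma 6 can be computed exactly by enumerating its $2^{\mathrm{poly}(n)}$ seeds.

Backward induction then computes the solver's guarantee in time $2^{\mathrm{poly}(n)}$ and space $N^\theta\mathrm{poly}(n)\le S^\tau\mathrm{poly}(\ell)$. Apart from finitely many instances, this guarantee is at least 0.01 on yes-instances and at most $100^{-2}$ on no-instances. Hence $\tau$ is feasible.

**Products of feasible exponents are feasible.** Let algorithms $A$ and $A'$ witness $\tau$ and $\tau'$. The run of $A'$ on $(x,\ell,S)$, simulated by $U$, has an input of length $O(\ell)$. It uses at most $2^{\ell'}$ steps and $S'$ cells, for computable bounds
$$\ell'=\mathrm{poly}(\ell),\qquad S'=S^{\tau'}\mathrm{poly}(\ell),\qquad \ell'\le S'\le2^{\ell'}.$$
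Whether this run accepts is itself an instance of RUN. Algorithm $A$ decides it in time $2^{\mathrm{poly}(\ell)}$ and space $S^{\tau\tau'}\mathrm{poly}(\ell)$.

It follows that $\tau^r$ is feasible for every fixed positive integer $r$, so arbitrarily small exponents are feasible.

For statement 1, use a feasible exponent below $\varepsilon$ in the proof of Theorem 3(1). The resulting agent is a single algorithm that runs in time $2^{\mathrm{poly}(n)}$ and uses $\mathrm{poly}(n)$ random bits, so it is a solver.

For statement 2, a language decided in time $2^{Ck}$ reduces to RUN with $\ell=O(k)$ and $S=O(2^{Ck})$. A feasible exponent below $\varepsilon/(2C)$ decides it in space $O(2^{\varepsilon k})$.

Finally, Proposition 1 achieves exponent 1, and any near-optimal solver with a smaller exponent satisfies the assumption of the theorem. The optimal exponent is therefore 0 or 1, and H excludes 0. ∎
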